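# One Projection Suffices: A Short Proof of the Error Bound for Dynamical Kronecker Approximation of the Fisher Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The DyKAF optimizer of Yudin et al. (2025) tracks the empirical Fisher matrix by a single Kronecker product. Its main guarantee says that one update amplifies the approximation error by at most $1+2/c$, up to a second-order remainder, where $c$ measures the alignment of consecutive Kronecker products. Existing arguments analyze the left and right factors separately and then combine the two estimates. We give a proof that estimates neither factor. After rearrangement, the update is the orthogonal projection of a matrix $M$ onto the line through $MWM$, where $W$ encodes the previous iterate. Every rank-1 matrix $X$ satisfies $XWX=\gamma X$ for a scalar $\gamma$, and subtracting the two products gives the bound, with no remainder.

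## 1 Introduction

Optimizers such as K-FAC (Martens and Grosse, 2015), Shampoo (Gupta et al., 2018) and SOAP (Vyas et al., 2024) store curvature information in two small Kronecker factors per layer. The full Fisher matrix is never formed, so these factors have to be updated from one gradient at a time.

Yudin et al. (2025) do this with a dynamical low-rank integrator. Their main theoretical result, Proposition 2 of their paper, shows that if the Fisher matrix is close to a Kronecker product before and after a step, then the update recovers the new product accurately. The proof expands two normalization constants and two projectors in a small parameter $\varepsilon$, multiplies the expansions, and bounds the first-order terms. A shorter route is to specialize a recent theorem of Zhang (2026), which replaces the expansions with exact identities for the same two projectors (see Section 5).

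Both routes take the Kronecker product apart, although the hypothesis and the conclusion concern only the product. This note keeps it whole.

- We write the update as one orthogonal projection onto a line, whose direction is a quadratic function of the data (Section 3).
- We deduce the bound of Yudin et al. from a single difference-of-squares identity (Section 4 and Appendix A). The constant is theirs, the $O(\varepsilon^2)$ term is absent, and no smallness assumption is needed.

## 2 Notation and Background

### 2.1 Preliminaries

All matrices are real. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|=\langle A,A\rangle^{1/2}$. This norm satisfies $\|AB\|\le\|A\|\|B\|$. Orthogonal projections of matrices always refer to this inner product.

**Definition 1.** The vector $\operatorname{vec}(Z)$ lists the entries of a matrix $Z$ row by row.

With this ordering,

$$
(B\otimes C)\operatorname{vec}(Z)=\operatorname{vec}(BZC^\top). \tag{1}
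$$

**Definition 2** (Van Loan and Pitsianis, 1993). The rearrangement of $F\in\mathbb R^{mn\times mn}$ is the matrix $\mathcal R(F)\in\mathbb R^{m^2\times n^2}$ with entries

$$
\mathcal R(F)_{(i,i'),(j,j')}=F_{(i,j),(i',j')},\qquad 1\le i,i'\le m,\quad 1\le j,j'\le n .
$$

The map $\mathcal R$ only permutes entries, so it is linear and preserves inner products. For $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{m\times n}$, comparing entries gives

$$
\mathcal R(A\otimes B)=\operatorname{vec}(A)\operatorname{vec}(B)^\top,\qquad
\mathcal R\big(\operatorname{vec}(G)\operatorname{vec}(G)^\top\big)=G\otimes G. \tag{2}
$$

## 3 The Projection View of the DyKAF Update

A new gradient $G\in\mathbb R^{m\times n}$ changes the empirical Fisher matrix of a layer from $F_0$ to

$$
F_1=F_0+\operatorname{vec}(G)\operatorname{vec}(G)^\top. \tag{3}
$$

DyKAF updates its approximation $L_0\otimes R_0$ of $F_0$ as follows.

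> **Algorithm 1.** `kron_proj_split` (Yudin et al., 2025, Algorithm 2).
>
> **Input:** nonzero $L_0\in\mathbb R^{m\times m}$ and $R_0\in\mathbb R^{n\times n}$, and the gradient $G$.
>
> 1. $\hat L=\|R_0\|\,L_0+GR_0G^\top/\|R_0\|$
> 2. $\hat R=\|L_0\|\,R_0+G^\top L_0G/\|L_0\|$
> 3. $U=\hat L/\|\hat L\|$, $\ V=\hat R/\|\hat R\|$
> 4. $S=\langle L_0,U\rangle\langle R_0,V\rangle+\langle U,GVG^\top\rangle$
> 5. **Return** $L_1=S^{1/2}U$, $\ R_1=S^{1/2}V$

If $L_0$ and $R_0$ are positive semidefinite, as in the optimizer, then $\hat L$ and $\hat R$ are nonzero and positive semidefinite and $S\ge0$, so every line is defined. To cover all other inputs, we read $L_1\otimes R_1$ as $S\,U\otimes V$, and as $0$ if $\hat L$ or $\hat R$ vanishes.

Let us rewrite the algorithm in rearranged form. Put

$$
M=\mathcal R(L_0\otimes R_0+F_1-F_0),\qquad
\ell=\frac{\operatorname{vec}(L_0)}{\|L_0\|},\qquad
r=\frac{\operatorname{vec}(R_0)}{\|R_0\|},\qquad
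W=r\ell^\top ,
$$

so that $\|W\|=1$. By (2) and (3), $M=\operatorname{vec}(L_0)\operatorname{vec}(R_0)^\top+G\otimes G$. Hence, by (1), lines 1, 2 and 4 say that

$$
\operatorname{vec}(\hat L)=Mr,\qquad
\operatorname{vec}(\hat R)=M^\top\ell,\qquad
S=\operatorname{vec}(U)^\top M\operatorname{vec}(V). \tag{4}
$$

The rearranged output is therefore $\langle M,D\rangle D$, where $D=\operatorname{vec}(U)\operatorname{vec}(V)^\top$ is the matrix $(Mr)(M^\top\ell)^\top=MWM$ scaled to unit norm. In other words,

$$
\mathcal R(L_1\otimes R_1)=\Pi(M),\qquad
\Pi=\text{the orthogonal projection onto }\operatorname{span}\{MWM\}. \tag{5}
$$

If $\hat L$ or $\hat R$ vanishes, then $MWM=0$ and (5) still holds.

## 4 Accuracy of the Dynamical Kronecker Approximation

We can now state the error bound for one step.

**Proposition 1.** *Let $F_0$ and $F_1$ be related by (3), and let $F_i=A_i\otimes B_i+E_i$ for $i=0,1$, with nonzero $A_i\in\mathbb R^{m\times m}$ and $B_i\in\mathbb R^{n\times n}$. Suppose that*

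$$
\frac{|\langle A_0\otimes B_0,\;A_1\otimes B_1\rangle|}{\|A_0\otimes B_0\|\,\|A_1\otimes B_1\|}\ \ge\ c\ >\ 0. \tag{6}
$$

*Then Algorithm 1, started from $L_0=A_0$ and $R_0=B_0$, satisfies*

$$
\|L_1\otimes R_1-A_1\otimes B_1\|\le\Big(1+\frac2c\Big)\|E_1-E_0\|.
$$

*Proof.* The proof is given in Appendix A. ∎

Proposition 2 of Yudin et al. (2025) assumes in addition that $\|E_i\|\le\varepsilon\|F_i\|$, and concludes that

$$
L_1\otimes R_1=A_1\otimes B_1+\widehat E_1+O(\varepsilon^2),\qquad
\|\widehat E_1\|\le\Big(1+\frac2c\Big)\big(\|E_1\|+\|E_0\|\big).
$$

This follows from Proposition 1 with $\widehat E_1=L_1\otimes R_1-A_1\otimes B_1$ and a zero remainder.

The form (3) of the increment was used only to obtain (4). For an arbitrary increment $F_1-F_0$, the formulas (4) define the rank-1 integrator (`proj_split` in their paper). The proposition and its proof therefore cover that case as well.

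The idea of the proof is that, by (5), it suffices to exhibit one point on the line through $MWM$ that is close to the target $X=\mathcal R(A_1\otimes B_1)$. Since $X$ has rank 1, we have $XWX=\gamma X$, and (6) says exactly that $|\gamma|\ge c\|X\|$. As $M$ is close to $X$, the point $MWM/\gamma$ is close to $XWX/\gamma=X$.

This also explains the constant. The $2$ counts the occurrences of $M$ in $MWM$, the $1/c$ comes from dividing by $\gamma$, and the $1$ is the cost of projecting $M$ instead of $X$.

## 5 Related Work

Projector-splitting integrators were introduced by Lubich and Oseledets (2014). The variant (4), which updates both factors in parallel, is the rank-1 case of the integrator of Ceruti and Lubich (2022). They interpret its last step as a Galerkin method, which underlies (5), and they prove exactness, which corresponds to $E_0=E_1=0$. Bounding a projection error by exhibiting a competitor in the trial space is standard for such methods.

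The closest earlier result is the relaxed exactness theorem of Zhang (2026, Theorem 2.2), a two-sided counterpart of Zhang and Hu (2026, Theorem 3.1). It holds in every rank. In rank 1, after rearrangement, it bounds the error by $(\alpha^{-2}+\beta^{-2})^{1/2}\|E_1-E_0\|$, where $\alpha$ is the absolute cosine between $A_0$ and $A_1$, and $\beta$ is the one between $B_0$ and $B_1$. Since $\alpha,\beta\le1$ and $\alpha\beta\ge c$, this constant is at most $(1+c^{-2})^{1/2}$. Zhang's theorem thus already implies Proposition 1, with a smaller constant. The contribution of this note is the proof, which does not use that theorem.

Zhang's argument works with a left and a right projector. It needs a sampling identity and a range factorization on each side, followed by a decomposition of the error into three orthogonal blocks. To reach the statement of Yudin et al., one must then split (6) into the two cosines. Our proof has none of these steps. Both routes begin with the translation (4), and after it we need only the projection formula (5), the identity $XWX=\gamma X$ and one subtraction. The saving comes from rank 1, where the Galerkin space is a line with an explicit generator.

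The identity $XWX=\gamma X$ is classical. Written as $X=Xr(\ell^\top Xr)^{-1}\ell^\top X$, it is the rank-1 case of the rank reduction formula of Wedderburn (1934), which also underlies skeleton approximation (Goreinov et al., 1997).

## 6 Conclusion

One DyKAF update is an orthogonal projection onto a line that depends quadratically on the data. When the data equal the target Kronecker product, this line passes through the target. The error bound of Yudin et al. then reduces to a Lipschitz estimate for the map $M\mapsto MWM$, and the individual Kronecker factors never have to be estimated.

# Supplementary Materials

## A Proof of Proposition 1

*Proof.* Let $M$, $W=r\ell^\top$ and $\Pi$ be as in Section 3, and put $X=\mathcal R(A_1\otimes B_1)$ and $\delta=\|E_1-E_0\|$. Since $M=\mathcal R(F_1-E_0)$, we have $\|M-X\|=\delta$.

By (2), $X=ab^\top$ for two vectors $a$ and $b$. Hence

$$
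XWX=a\,(b^\top r)(\ell^\top a)\,b^\top=\gamma X,\qquad \gamma=\langle \ell r^\top,X\rangle .
$$

As $\ell r^\top=\mathcal R(A_0\otimes B_0)/\|A_0\otimes B_0\|$, hypothesis (6) reads $|\gamma|\ge c\|X\|>0$.

Let $N$ be the multiple of $M$ nearest to $X$. Then $\|X-N\|\le\delta$, and $\|N\|\le\|X\|$ because $N$ is an orthogonal projection of $X$. The matrix $NWN/\gamma$ is a multiple of $MWM$, and $\Pi(X)$ is the multiple of $MWM$ nearest to $X$. Using $\|W\|=1$, we get

$$
\|X-\Pi(X)\|
\le\frac{\|XWX-NWN\|}{|\gamma|}
=\frac{\|XW(X-N)+(X-N)WN\|}{|\gamma|}
\le\frac{2\|X\|\,\delta}{c\,\|X\|}
=\frac{2\delta}{c}.
$$

Finally, by (5),

$$
\|L_1\otimes R_1-A_1\otimes B_1\|
=\|\Pi(M)-X\|
\le\|\Pi(M-X)\|+\|\Pi(X)-X\|
\le\delta+\frac{2\delta}{c}. \qquad\blacksquare
$$

**Remark.** The rescaling from $M$ to $N$ serves only to remove the remainder. With $M$ in place of $N$, and $\|M\|\le\|X\|+\delta$, the same two displays give the bound $(1+2/c)\delta+\delta^2/(c\|X\|)$. The last term is the $O(\varepsilon^2)$ that the original statement allows.
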